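# A short proof of the equilibrium estimates for simulated annealing with a parameter dependent penalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider simulated annealing on a finite set, with a non-constant cost on the feasible configurations and with costs on the infeasible ones that tend to infinity as the control parameter tends to zero. Schuur showed that the equilibrium distribution then converges to the uniform distribution on the optimal feasible configurations. He gave exponential estimates for this convergence and for the expected cost, the variance and the entropy. We give shorter proofs of all these estimates, with the same hypotheses and constants, and with explicit conditions on the control parameter under which they hold.

## 1 Introduction

When the constraints of a combinatorial problem make it hard to move between feasible configurations, it is common to run simulated annealing on a larger set and to charge a penalty that grows as the control parameter $c$ is lowered. Schuur [8] justified this practice for finite configuration spaces, assuming equilibrium at each value of $c$. His main result, lemma 4.2 of [8], gives the limit of the equilibrium distribution as $c\downarrow0$, together with error bounds. His lemma 5.1 does the same for the expected cost, the variance and the entropy.

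The proofs in [8] are elementary. For the distribution they use two successive thresholds, a limit of rescaled weights and two separate estimates of quotients. Each of the three statistics then requires a limit computation of its own. Here we replace these steps by two observations.

- A configuration whose cost exceeds the second-best feasible cost by $c\ln n$, where $n$ is the number of configurations, has at most $1/n$ times the weight of a second-best one. So all such configurations together count for at most one extra second-best configuration.
- Measured in units of the gap between the two best feasible costs, the excess cost $y$ is, for small $c$, either $0$ or at least $1$. Hence $y\le y^2$, and one second moment controls all three statistics.

The ingredients are familiar. Comparing weights with that of an optimum is standard in annealing [1], and it is used in [8], as is the separate treatment of the second-best configurations. The logarithmic margin is borrowed from the utility bound for the exponential mechanism of McSherry and Talwar [5], see [2, section 3.4]. A related tail bound is [7, lemma 4.1]. Applied at the second-best cost, those bounds have a constant proportional to the number of configurations. Placing the margin above that cost gives Schuur's constants instead. We know of no proof of his estimates other than the one in [8].

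As in [8], convergence refers to equilibrium distributions. Convergence of the inhomogeneous chain under a cooling schedule is a different question, treated in [4] and, with growing penalties, in [3], [6].

Section 2 describes the algorithm and section 3 introduces the margin. Section 4 proves the convergence theorem, and section 5 deals with the statistics. In section 6 we comment on the constants and on the range of $c$.

## 2 Annealing with a penalized cost

Throughout, $\mathcal S\subset\overline{\mathcal S}$ are finite sets and $f:\mathcal S\to\mathbb R$ is not constant. For $c>0$ the function $\overline f_c:\overline{\mathcal S}\to\mathbb R$ is a *parameter dependent penalization* of $f$, meaning that

$$\overline f_c=f\ \text{ on }\mathcal S,\qquad \lim_{c\downarrow0}\overline f_c(j)=+\infty\ \text{ for } j\in\overline{\mathcal S}\setminus\mathcal S. \tag{2.1}$$

No continuity or monotonicity in $c$ is assumed.

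Let $f_{opt}<f^*_{opt}$ be the two smallest values of $f$, attained on the subsets $\mathcal S_{opt}$ and $\mathcal S^*_{opt}$ of $\mathcal S$ respectively. We write

$$\delta=f^*_{opt}-f_{opt},\qquad m=|\mathcal S_{opt}|,\qquad k=|\mathcal S^*_{opt}|,\qquad n=|\overline{\mathcal S}|,$$

and we define weights and probabilities by

$$A_j=\exp\left(\frac{f_{opt}-\overline f_c(j)}{c}\right),\qquad \overline q_j(c)=p\,A_j\qquad(j\in\overline{\mathcal S}), \tag{2.2}$$

where $p=p(c)>0$ makes the $\overline q_j(c)$ sum to one. Since $A_j=1$ on $\mathcal S_{opt}$, the number $p$ is the probability of each optimal configuration.

At fixed $c$, the algorithm proposes a move from $i$ to $j$ with probability $G_{ij}$, where $G$ is a symmetric irreducible stochastic matrix. It accepts the move with probability $\min(1,A_j/A_i)$. The resulting chain is irreducible, and it is aperiodic because some uphill proposal can be rejected. The expression $A_iG_{ij}\min(1,A_j/A_i)$ is symmetric in $i$ and $j$, so $\overline q(c)$ is its equilibrium distribution.

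## 3 The margin of a penalization

Call a configuration $j\in\overline{\mathcal S}$ *remote* if it belongs to neither $\mathcal S_{opt}$ nor $\mathcal S^*_{opt}$. Define the *margin*

$$g(c)=\min_{j\text{ remote}}\overline f_c(j)-f^*_{opt},$$

with $g(c)=+\infty$ if no configuration is remote. For each of the finitely many remote $j$, the difference $\overline f_c(j)-f^*_{opt}$ is a positive constant or tends to $+\infty$. Therefore

$$\lim_{c\downarrow0}\frac{g(c)}{c}=+\infty. \tag{3.1}$$

This is the only use we make of the limit in (2.1).

## 4 Convergence of the equilibrium distribution

The following theorem is lemma 4.2 of [8], with the range of $c$ made explicit.

**Theorem 4.1** *In the setting of section 2, as $c\downarrow0$, the probability $\overline q_i(c)$ tends to $1/m$ for $i\in\mathcal S_{opt}$ and to $0$ for all other $i$. Whenever*

$$g(c)\ge c\ln n, \tag{4.1}$$

*and thus by (3.1) for all sufficiently small $c$, we have*

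$$0<\frac1m-\overline q_i(c)<\frac{k+1}{m^2}\,e^{-\delta/c}\qquad\text{for } i\in\mathcal S_{opt}, \tag{4.2}$$

$$0<\overline q_j(c)<\frac{A_j}{m}\le\frac1m\,e^{-\delta/c}\qquad\text{for } j\in\overline{\mathcal S}\setminus\mathcal S_{opt}. \tag{4.3}$$

**Proof** Not every configuration is optimal, so $mp<1$ and $0<\overline q_j(c)<A_j/m$. Now $A_j=e^{-\delta/c}$ for the $k$ second-best configurations, and by (4.1) $A_j\le e^{-\delta/c}/n$ for the remote ones, of which there are fewer than $n$. This gives (4.3) and, on summing over $j\notin\mathcal S_{opt}$,

$$0<1-mp<\frac{k+1}{m}\,e^{-\delta/c}.$$

Division by $m$ gives (4.2), and the limits follow. □

As an example, take a penalization of the kind used for macro placement in [8],

$$\overline f_c=F+\gamma V/c,\qquad \gamma>0.$$

Suppose that $F$ and $V$ take nonnegative integer values, that $F$ extends $f$, and that $V$ vanishes exactly on $\mathcal S$. If $\gamma/c\ge f^*_{opt}+1$, every remote configuration costs at least $f^*_{opt}+1$, so $g(c)\ge1$. Thus (4.2) and (4.3) hold for

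$$0<c\le\min\left\{\frac1{\ln n},\ \frac{\gamma}{f^*_{opt}+1}\right\}.$$

## 5 Equilibrium statistics

Let $\langle\cdot\rangle$ denote expectation with respect to $\overline q(c)$. The expected cost is $\langle\overline f_c\rangle$, and the variance and the entropy are

$$\overline\sigma_c^2=\langle\overline f_c^{\,2}\rangle-\langle\overline f_c\rangle^2,\qquad \overline S_c=\langle-\ln\overline q(c)\rangle.$$

The next theorem is lemma 5.1 of [8], again with an explicit range.

**Theorem 5.1** *In the setting of section 2, as $c\downarrow0$, we have $\langle\overline f_c\rangle\to f_{opt}$, $\overline\sigma_c^2\to0$ and $\overline S_c\to\ln m$. Put $M=(k+1)/m$. Whenever*

$$g(c)\ge2c\ln(2n)\quad\text{and}\quad c\le\frac{\delta}{2k+2}, \tag{5.1}$$

*and thus by (3.1) for all sufficiently small $c$, we have*

$$0<\langle\overline f_c\rangle-f_{opt}<M\delta\,e^{-\delta/c}, \tag{5.2}$$

$$0<\overline\sigma_c^2<M\delta^2e^{-\delta/c}, \tag{5.3}$$

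$$0<\overline S_c-\ln m<M\frac\delta c\,e^{-\delta/c}. \tag{5.4}$$

*The variance and the entropy are positive for every $c>0$.*

**Proof** The last assertion holds because $\overline q(c)$ gives positive probability to two configurations of different cost.

Assume (5.1). Put $t=\delta/c\ge2k+2\ge4$ and $y_j=(\overline f_c(j)-f_{opt})/\delta$, so that $A_j=e^{-ty_j}$. Then $y_j=0$ on $\mathcal S_{opt}$ and $y_j=1$ on $\mathcal S^*_{opt}$. For remote $j$ we have $t(y_j-1)\ge g(c)/c>0$. Hence $y_j^2\le e^{2(y_j-1)}\le e^{t(y_j-1)/2}$, and

$$y_j^2A_j\le e^{-t}e^{-g(c)/(2c)}\le\frac{e^{-t}}{2n}. \tag{5.5}$$

Summing over all configurations gives

$$B:=\frac1m\sum_{j\in\overline{\mathcal S}}y_j^2A_j\le\frac{k+\frac12}{m}\,e^{-t}<Me^{-t}. \tag{5.6}$$

Since $y\ge1$ outside $\mathcal S_{opt}$,

$$0<1-mp\le\langle y\rangle\le\langle y^2\rangle=mp\,B<B. \tag{5.7}$$

Now (5.2) and (5.3) follow from $\langle\overline f_c\rangle-f_{opt}=\delta\langle y\rangle$ and $\overline\sigma_c^2\le\delta^2\langle y^2\rangle$.

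For the entropy, (2.2) gives the usual identity

$$\overline S_c-\ln m=t\langle y\rangle+\ln\frac1{mp}. \tag{5.8}$$

Both terms are positive, and $\ln\frac1{mp}\le\frac{1-mp}{mp}\le B$ by (5.7). So their sum is less than $(t+1)B$. By (5.6) this proves (5.4), because $(t+1)(k+\frac12)\le t(k+1)$ for $t\ge2k+1$. The three limits follow from (5.2)–(5.4). □

## 6 Concluding remarks

The chain (5.7) also gives the exact leading terms. Its left end satisfies $1-mp\ge kp\,e^{-t}$, where $p\to1/m$. At its right end, the first inequality in (5.5) gives

$$B\le\frac{k+ne^{-g(c)/(2c)}}{m}\,e^{-t}.$$

By (3.1), each of $1-mp$, $\langle y\rangle$ and $\langle y^2\rangle$ is therefore asymptotic to $(k/m)e^{-t}$. The term $\langle y\rangle^2$ in the variance and the logarithm in (5.8) are of lower order. Hence, as $c\downarrow0$,

$$1-mp\ \sim\ \frac{\langle\overline f_c\rangle-f_{opt}}{\delta}\ \sim\ \frac{\overline\sigma_c^2}{\delta^2}\ \sim\ \frac c\delta\left(\overline S_c-\ln m\right)\ \sim\ \frac km\,e^{-\delta/c}.$$

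For sufficiently small $c$, the factor $k+1$ in (4.2) and in $M$ may thus be replaced by any fixed number greater than $k$, and by none smaller than $k$.

Finally, the admissible range of $c$ has to depend on the penalization, as the example in lemma 5.2 of [8] shows. Adjoin to $\mathcal S$ one infeasible configuration, of cost $f_{opt}-\alpha+1/c$. As $\alpha\to\infty$, its weight tends to infinity uniformly on any interval $[c_1,c_2]\subset(0,\infty)$, while the feasible weights stay at most $1$. So $\overline q(c)$ tends to the point mass at this configuration, the entropy tends to $0$ and the expected cost tends to $-\infty$, all uniformly on the interval. Conditions (4.1) and (5.1) exclude this behaviour.

## References

[1] E.H.L. Aarts and J.H.M. Korst, *Simulated Annealing and Boltzmann Machines*, Wiley, Chichester, 1989.

[2] C. Dwork and A. Roth, The algorithmic foundations of differential privacy, *Foundations and Trends in Theoretical Computer Science* **9** (2014), 211–407.

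[3] D. Geman, S. Geman, C. Graffigne and P. Dong, Boundary detection by constrained optimization, *IEEE Transactions on Pattern Analysis and Machine Intelligence* **12** (1990), 609–628.

[4] B. Hajek, Cooling schedules for optimal annealing, *Mathematics of Operations Research* **13** (1988), 311–329.

[5] F. McSherry and K. Talwar, Mechanism design via differential privacy, *Proceedings of the 48th IEEE Symposium on Foundations of Computer Science* (2007), 94–103.

[6] J.W. Ohlmann, J.C. Bean and S.G. Henderson, Convergence in probability of compressed annealing, *Mathematics of Operations Research* **29** (2004), 837–860.

[7] R. Rastegar, Soft-to-hard routing in sparse mixture-of-experts models, arXiv:2605.02124 (2026).

[8] P.C. Schuur, On the asymptotic convergence of the simulated annealing algorithm in the presence of a parameter dependent penalization, Eindhoven University of Technology, *Memorandum COSOR 89-16* (1989).
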